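# The Generalized Natural Gradient Avoids the Plateaus of Both of Its Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Natural Gradient (gNG) of Morimura et al. uses a parameter $\iota\in[0,1]$ to interpolate between Kakade's Natural Policy Gradient (NPG, $\iota=0$) and the Natural State-action Gradient (NSG, $\iota=1$). Its efficacy was supported by experiments, and its analysis was left open. We prove, for exact gradients and tabular softmax policies, that an intermediate $\iota$ is exponentially better in the worst case than either endpoint. The governing quantity is the *noise horizon* $\tau$, which measures how long the outcome of one random transition continues to matter. It is zero for deterministic dynamics and is at most of the order of the worst mixing time. With $n$ states, $\iota=1/(1+16n\tau)$ and a geometric learning-rate schedule, gNG learning converges linearly. The number of updates is polynomial in $\tau$ and in the sizes of the task and of the initial parameter, and it involves no mixing time or distribution mismatch coefficient. In contrast, with any constant learning rate, both NPG and NSG have exponentially long plateaus on tasks with $\tau\le8$. For bounded $\tau$ and constant learning rates, the threshold $\iota=O(1/n)$ is tight up to a logarithmic factor.

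## 1 Introduction

Natural gradient learning [2] was brought into Reinforcement Learning (RL) to shorten plateaus, the long periods in which a policy hardly improves. Kakade's NPG [3] measures a policy change by the Fisher Information Matrix (FIM) of the actions. The NSG [4] adds the FIM of the stationary state distribution. Morimura et al. [1] weighted this second term by $\iota$, called the result gNG($\iota$), and derived an actor-critic algorithm for it. They expected the ranking of the two endpoints to depend on the task, and they left the analysis of the gNG itself as future work. Two questions therefore remain: whether the interpolation can do anything that neither endpoint can, and how $\iota$ should be chosen.

Most later theory concerns $\iota=0$. Discounted NPG converges at rates governed by the horizon $1/(1-\gamma)$ or by a distribution mismatch coefficient [5, 6]. For the average reward, Arda and Eryilmaz [7] obtain a linear rate set by the mismatch coefficient when every policy is ergodic. Lee and Ryu [8] treat multichain tasks by restricting to clipped policies, with constants that depend on the clipped class. Such coefficients can be exponential in the number of states, even for deterministic dynamics. On deterministic tasks, policy iteration, the large-step limit of NPG, can also need exponentially many iterations [9].

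For $\iota=1$, Müller and Montúfar [10] and Müller et al. [11] proved linear convergence of the continuous-time flow, and [10] gives a local discrete-time result for regularized rewards. An interpolated metric also appears in a primal-dual method for regularized problems [12]. The NSG flow is close to the Physarum dynamics for linear programs, whose discretization was analyzed in terms of subdeterminants [13]. We know of no global iteration bound for the actual parameter update with $\iota>0$.

In this paper we show that the state FIM removes the long horizons that an agent creates through its own actions, and leaves only those created by the randomness of the environment. Too large a weight on it, however, amplifies the critic along chains of rarely visited states. Section 3 bounds the critic of gNG uniformly over all policies. Section 4 turns this bound into linear convergence. Section 5 constructs exponential plateaus at both endpoints and locates the range of $\iota$ that avoids them. All results concern exact gradients and count parameter updates.

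## 2 Background of the Generalized Natural Gradient

We first fix the model and the learning rule.

### 2.1 Markov Decision Processes

A Markov Decision Process (MDP) has a set $\mathcal S$ of $n\ge2$ states and a set $\mathcal E$ of $m$ state-action pairs. A pair $e$ has a state $s_e$, a mean reward $r_e\in[0,1]$ and transition probabilities $p(\cdot|e)$. The smallest positive transition probability is $p_{\min}$. We write $(Pb)_e=\sum_sp(s|e)b(s)$, and $\|\cdot\|$ is the maximum norm. A *state function* $b$ is also regarded as the vector $(b(s_e))_{e\in\mathcal E}$.

The policy $\pi_\theta$, with $\theta\in\mathbb R^{\mathcal E}$, chooses $e$ at $s_e$ with probability proportional to $\exp\theta_e$.

**Assumption 1** *The Markov chain of the uniform policy is irreducible.*

Deterministic policies may still have several recurrent classes. Each $\pi_\theta$ has a positive stationary distribution $d_\theta$, a joint distribution $\mu_\theta=d_\theta\pi_\theta$, and an average reward $\eta(\theta)=\langle r,\mu_\theta\rangle$. The optimal average reward $\eta^*$ is the maximum of $\langle r,\mu\rangle$ over all $\mu\geq0$ satisfying [14]

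$$\sum_e\mu_e=1,\qquad \sum_{e:s_e=s}\mu_e=\sum_e\mu_e\,p(s|e)\quad(s\in\mathcal S).\tag{1}$$

To cover discounted tasks as well, we write

$$p(s|e)=\gamma\, q(s|e)+(1-\gamma)1_{s=o},\qquad\gamma\in(0,1].\tag{2}$$

For $\gamma<1$, $\eta(\theta)$ is $1-\gamma$ times the discounted return under the transition law $q$ from the start state $o$. Assumption 1 then says that every state is reachable from $o$. For an undiscounted task we take $\gamma=1$, $q=p$ and any $o$.

### 2.2 Learning with gNG($\iota$)

With expectations taken under $\mu_\theta$, the interpolated FIM of [1] is

$$\tilde F(\theta,\iota)=\iota\,\mathbb E[\nabla\ln d_\theta\,\nabla\ln d_\theta^\top]+\mathbb E[\nabla\ln\pi_\theta\,\nabla\ln\pi_\theta^\top].$$

*gNG($\iota$) learning* with learning rates $\alpha_k>0$ is the iteration

$$\theta_{k+1}=\theta_k+\alpha_k\omega_k,\qquad\tilde F(\theta_k,\iota)\,\omega_k=\nabla\eta(\theta_k).\tag{3}$$

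The kernel of $\tilde F$ consists of the state functions, and adding one to $\theta$ does not change the policy. Hence (3) is solvable, and all solutions give the same sequence of policies.

## 3 The Critic of gNG

We express the gNG through a critic and then bound this critic over the whole policy space.

### 3.1 Auxiliary Functions and the Critic

Let $\phi_\theta=\ln(d_\theta^\iota\pi_\theta)\in\mathbb R^{\mathcal E}$, and let $D$ denote directional differentiation in $\theta$. The conditional means of the auxiliary functions of [1] form the space

$$\mathcal R=\{c+b-Pb:\ c\in\mathbb R,\ b\in\mathbb R^{\mathcal S},\ b(o)=0\}.$$

Every solution of (1) has $\langle\mu,c+b-Pb\rangle=c$. Together with irreducibility, this shows that $(c,b)$ is unique, so $\dim\mathcal R=n$. The solution space of the homogeneous form of (1) is $\mathcal R^\perp$. The next lemma is essentially equation (14) of [1].

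**Lemma 1** *For $f\in\mathbb R^{\mathcal E}$, we have $\tilde F(\theta,\iota)\omega=\nabla\langle f,\mu_\theta\rangle$ if and only if, for some $c$ and some $b$ with $b(o)=0$,*

$$D\phi_\theta[\omega]=f-c+Pb-b.\tag{4}$$

*In that case $c=\langle f,\mu_\theta\rangle$, and $\omega=f+Pb$ up to a state function.*

**Proof:** The score of the policy has conditional mean zero, so $v^\top\tilde F\omega=\langle D\mu_\theta[v],D\phi_\theta[\omega]\rangle$ for all $v$. The equation therefore says that $f-D\phi_\theta[\omega]$ is orthogonal to the range of $D\mu_\theta$. This range is $\mathcal R^\perp$: for $z\in\mathcal R^\perp$ and small $t$, the parameter $\theta+\ln(1+tz/\mu_\theta)$ has the joint distribution $\mu_\theta+tz$. This proves the equivalence. Finally, $D\phi_\theta[\omega]$ has mean zero and differs from $\omega$ by a state function. $\square$

We call $b=b_{\theta,f}$ the *critic* and define

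$$\kappa_\iota=1+\sup_\theta\ \sup_{\|f\|\le1}\|b_{\theta,f}\|,$$

so that $\|f+Pb\|\le\kappa_\iota\|f\|$. At $\iota=0$ the critic is the relative value function, and $\kappa_0$ can be infinite.

Let $\Pi$ average over the actions at each state with the weights $\pi_\theta$. For a solution of (4), put

$$g=f-c,\qquad v=D\phi_\theta[\omega],\qquad\ell=D\ln d_\theta[\omega],\qquad u=D\ln\mu_\theta[\omega].$$

Then $\Pi v=\iota\ell$ and $u=v+(1-\iota)\ell$. For $\iota>0$ this gives $u=Mv$, where $M=I+(1/\iota-1)\Pi$. Let $B$ be the $m\times(n-1)$ matrix of the injective map $b\mapsto Pb-b$ on $\{b(o)=0\}$. Since $\mu_\theta u\in\mathcal R^\perp$,

$$B^\top\operatorname{diag}(\mu_\theta)\,M\,(g+Bb)=0.\tag{5}$$

The matrix $\operatorname{diag}(\mu_\theta)\Pi$ is symmetric and positive semidefinite, so (5) determines $b$ uniquely. Adding a constant to $g$ does not affect (5).

**Proposition 1** *For every $\iota\in(0,1]$, $\kappa_\iota<\infty$.*

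**Proof:** We adapt the classical argument for weighted least squares [15, 16]. Let $\|f\|\le1$, and let $B^{(s)}$ be $B$ with column $s$ replaced by $-g$. Let $I$ range over the sets of $n-1$ rows, and put $\mu_I=\prod_{e\in I}\mu_\theta(e)$. Cramer's rule and the Cauchy–Binet formula give

$$|b(s)|=\frac{\big|\sum_I\mu_I\det B_I\,\det(MB^{(s)})_I\big|}{\det(B^\top\operatorname{diag}(\mu_\theta)MB)}\le n!\,(2/\iota)^n\,\frac{\sum_I\mu_I|\det B_I|}{\sum_I\mu_I(\det B_I)^2}.$$

Here we used $\operatorname{diag}(\mu_\theta)M\succeq\operatorname{diag}(\mu_\theta)$. The last ratio is at most the reciprocal of the smallest nonzero $|\det B_I|$, which does not depend on $\theta$. $\square$

### 3.2 The Noise Horizon

The bound of Proposition 1 may be exponentially large. To obtain a polynomial one, let $h_{\theta,f}$ be a relative value function for the reward $f$, that is, a solution of $h+\langle f,\mu_\theta\rangle=\Pi(f+Ph)$.

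**Definition 1** *The noise horizon $\tau$ is the supremum of $|h_{\theta,f}(s)-h_{\theta,f}(s')|$ over all $\theta$, all $\|f\|\le1$, and all states $s,s'$ with $q(s|e)\,q(s'|e)>0$ for some pair $e$.*

Only two outcomes of the *same* action are compared. Related quantities for the optimal value function appear in regret analysis [17, 18]. Three cases illustrate the definition.

- If $q$ is deterministic, then $\tau=0$ for every $\gamma$.
- If every policy has mixing time at most $t_{\rm mix}$, then $\tau\le4t_{\rm mix}$, by summing total variation distances over time.
- Suppose that for each pair $e$ some state is reached from all outcomes of $e$ within expected time $T$ under every policy. Then $\tau\le4T$, by stopping at that state.

The last case includes tasks composed of noisy subtasks with predictable end states, even when their mixing times are unbounded over the policy space.

### 3.3 A Bound that Is Free of Mixing

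The proof uses a cut inequality. Call a directed network with arc weights $W\ge0$ *balanced* if the incoming and outgoing weights agree at every node. Write $(\mathcal LH)(i)=\sum_jW(i,j)(H(i)-H(j))$.

**Lemma 2** *Let $h_1<h_2$ be consecutive values of a function $H$ on a balanced network. Let $U=\{H\ge h_2\}$, and let $\Phi$ be the weight leaving $U$. Then $(h_2-h_1)\Phi\le\sum_{i\in U}(\mathcal LH)(i)$.*

**Proof:** Put $H'=\max(H,h_2)$. By balance, $\mathcal LH'$ sums to zero over all nodes. It is nonpositive outside $U$, so its sum over $U$ is nonnegative. Passing from $H'$ to $H$ increases the latter sum by at least $(h_2-h_1)\Phi$. $\square$

**Theorem 1** *If $0<\iota\le1/(1+16n\tau)$, then $\kappa_\iota\le25n/\iota$.*

The derivative $\ell$ is known to obey a recursion backward in time [19], while $b$ obeys one forward in time. We combine the two into one equation for a walk that occasionally reverses its direction of time. This walk collects rewards going forward and gives them back going backward, so the rewards nearly cancel.

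**Proof:** Fix $\theta$ and $\|f\|\le1$, and omit the subscript $\theta$. Then $\|g\|\le2$ and $\langle\mu,g\rangle=0$. We may assume $\iota<1$, because $\iota=1$ forces $\tau=0$ and follows by continuity from (5). Define

$$\beta=1-\gamma+\gamma\iota\in[\iota,1],\qquad\hat b=\frac\iota\beta\big(b-(1-\iota)\ell\big),\qquad x(e,s)=\gamma\mu_e\,q(s|e).$$

Then $\sum_sx(e,s)=\gamma\mu_e$ and $\sum_ex(e,s)=d(s)-(1-\gamma)1_{s=o}$. When $q(s|e)>0$, put

$$\xi(e,s)=\sum_{s'}q(s'|e)b(s')-b(s),$$

and put $\xi(e,s)=0$ otherwise. Thus $\sum_sx(e,s)\xi(e,s)=0$. Direct substitution gives

$$\iota\ell=\frac{\iota b-\beta\hat b}{1-\iota},\qquad\iota\ell+(1-\gamma)b=\frac{\beta(b-\hat b)}{1-\iota},\qquad\frac\iota\beta(\ell-\gamma b)=\frac{\iota(b-\hat b)}{1-\iota}-\hat b.\tag{6}$$

*(i) Two equations.* Averaging (4) over the actions gives

$$b+c=\Pi(f-\iota\ell+Pb).\tag{7}$$

Multiplying by $d(s)$ and using (6) and $b(o)=0$, we get

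$$\sum_{e:s_e=s}\sum_{s'}x(e,s')\big(b(s)-b(s')\big)+\frac{\beta d(s)}{1-\iota}\big(b(s)-\hat b(s)\big)=\sum_{e:s_e=s}\mu_eg_e.\tag{8}$$

Differentiating the stationarity equation gives $d(s)\ell(s)=\sum_ex(e,s)u_e$. Whenever $x(e,s)>0$,

$$u_e=g_e+\gamma\xi(e,s)+\gamma b(s)-\tfrac\beta\iota\hat b(s_e).$$

We substitute this, multiply by $\iota/\beta$, and again use (6) and $b(o)=0$. The result is

$$\sum_ex(e,s)\big(\hat b(s)-\hat b(s_e)\big)+\Big(\frac{\iota d(s)}{1-\iota}+(1-\gamma)1_{s=o}\Big)\big(\hat b(s)-b(s)\big)=-\frac\iota\beta\sum_ex(e,s)\big(g_e+\gamma\xi(e,s)\big).\tag{9}$$

*(ii) The network.* Take two nodes $s^+$ and $s^-$ for each state, with the following arcs.

| Arc | Weight |
|---|---|
| $s_e^+\to s^+$ and $s^-\to s_e^-$ | $x(e,s)$ each |
| $s^+\to s^-$ | $\beta d(s)/(1-\iota)$ |
| $s^-\to s^+$ | $\iota d(s)/(1-\iota)+(1-\gamma)1_{s=o}$ |

At both $s^+$ and $s^-$, the incoming and outgoing weights equal $d(s)/(1-\iota)$. The network is therefore balanced, and it is connected by Assumption 1. Set $H(s^+)=b(s)$ and $H(s^-)=\hat b(s)$. The left sides of (8) and (9) are then $(\mathcal LH)(s^+)$ and $(\mathcal LH)(s^-)$.

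*(iii) One cut.* Take $h_1,h_2,U,\Phi$ as in Lemma 2, and let $\chi$ be the indicator of $U$. By balance and connectivity, $\Phi>0$ and the total weight crossing the cut in either direction is $2\Phi$. Summing (8) and (9) over $U$, and using $\beta=1-\gamma+\gamma\iota$, gives

$$\begin{aligned}\sum_U\mathcal LH={}&\frac{1-\gamma}\beta\sum_e\mu_eg_e\chi(s_e^+)+\frac\iota\beta\sum_{e,s}x(e,s)\,g_e\big[\chi(s_e^+)-\chi(s^-)\big]\\&+\frac{\iota\gamma}\beta\sum_{e,s}x(e,s)\,\xi(e,s)\big[\chi(s_e^-)-\chi(s^-)\big].\end{aligned}$$

For the first term, let $V=\{s:\chi(s^+)\ne\chi(o^+)\}$. Since $o\notin V$, stationarity gives $d(V)\le\gamma d(V)+\Phi$. Since $\langle\mu,g\rangle=0$, the term is at most $2(1-\gamma)d(V)/\beta\le2\Phi/\beta$.

In the second term, a nonzero bracket means that $s_e^+\to s^+$ or $s^+\to s^-$ crosses the cut. Also $\sum_ex(e,s)\le d(s)\le W(s^+,s^-)/\beta$. Hence the term is at most $(\iota/\beta)\cdot2\cdot2\Phi/\beta\le4\Phi/\beta$.

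In the third term, a nonzero bracket means that $s^-\to s_e^-$ crosses the cut. The term is therefore at most $2\iota\|\xi\|\Phi/\beta$.

Lemma 2 now bounds every gap between consecutive values of $H$. There are fewer than $2n$ gaps and $H(o^+)=0$, so

$$\|H\|\le\frac{2n}\beta\big(6+2\iota\|\xi\|\big).$$

*(iv) The noise term.* By (7), $b$ is a relative value function for the reward $f-\iota\ell$. Definition 1 and (6) thus give

$$\|\xi\|\le\tau(1+\iota\|\ell\|)\le\tau+\frac{2\beta\tau}{1-\iota}\|H\|.$$

Consequently,

$$\|H\|\le\frac{2n(6+2\iota\tau)}\beta+\frac{8n\iota\tau}{1-\iota}\|H\|.$$

The hypothesis makes the last coefficient at most $1/2$ and gives $\iota\tau\le1/32$. Hence $\|H\|\le24.25\,n/\iota$, and $1+\|b\|\le25n/\iota$. $\square$

## 4 Convergence of gNG Learning

We now show that a bound on the critic alone implies fast convergence. Throughout this section, $\kappa$ is any finite upper bound on $\kappa_\iota$, and

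$$L=n\ln(m/p_{\min}),\qquad G=n\|\theta_0\|+L+2.$$

### 4.1 A Tree Representation

The Markov chain tree theorem [20] states that the stationary probability of $s$ is proportional to the sum, over the spanning trees directed toward $s$, of the products of their transition probabilities. It gives $d_\theta(s)\propto N_s(\theta)Z_s(\theta)$, where

$$N_s(\theta)=\sum_{e:s_e=s}\exp\theta_e,\qquad Z_s(\theta)=\sum_yc_y\exp\langle y,\theta\rangle.$$

Here $y\in\{0,1\}^{\mathcal E}$ selects one pair at each state other than $s$. The coefficient $c_y$ is the probability that independent successors of the selected pairs form a tree directed toward $s$. We omit the terms with $c_y=0$.

Each of the $2n$ sums $N_s,Z_s$ thus has the form $\sum_yc_y\exp\langle y,\theta\rangle$. It has at most $m^n$ terms, with $c_y\in[p_{\min}^n,1]$ and fewer than $n$ ones in each $y$. Within one sum, the inner product of $y$ with a state function does not depend on $y$.

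Up to a constant vector, $\phi_\theta$ equals

$$\psi(\theta)_e=\theta_e-(1-\iota)\ln N_{s_e}(\theta)+\iota\ln Z_{s_e}(\theta).$$

Define $\bar\psi$ by replacing the logarithm of each sum with $\max_y\langle y,\theta\rangle$. Then $\bar\psi$ is continuous and positively homogeneous, and

$$\|\psi(\theta)-\bar\psi(\theta)\|\le L,\qquad\|\bar\psi(\theta)\|\le n\|\theta\|.\tag{10}$$

We write $|\cdot|_{\mathcal S}$ for the maximum-norm distance to the state functions, and $|\cdot|_{\mathcal R}$ for the distance to $\mathcal R$.

**Lemma 3** *The following hold for all $\theta,\theta',v$ and all $t>0$.*

*(a) $|v|_{\mathcal S}\le\kappa\,|D\psi(\theta)[v]|_{\mathcal R}$.*

*(b) $|\theta-\theta'|_{\mathcal S}\le\kappa\,|\psi(\theta)-\psi(\theta')|_{\mathcal R}$.*

*(c) There is a vector $w$ with $\bar\psi(w)-r\in\mathcal R$.*

*(d) $\eta^*-\eta(\theta)\le\big(\ln m+2|\psi(\theta)-tr|_{\mathcal R}\big)/t$.*

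**Proof:** For (a), apply Lemma 1 to a vector $f$ of least norm in $D\psi(\theta)[v]+\mathcal R$.

The map $\psi$ induces a smooth map between the two quotient spaces, both of dimension $m-n$. Hadamard's theorem [21] states that such a map is a diffeomorphism if its derivative has a uniformly bounded inverse. By (a), this applies, and the inverse map is $\kappa$-Lipschitz. This is (b).

By surjectivity and (b), there are $\theta(t)$ with $\psi(\theta(t))-tr\in\mathcal R$ and $\|\theta(t)\|=O(t)$ as $t\to\infty$. By (10), any limit point of $\theta(t)/t$ satisfies (c).

For (d), write $\phi_\theta=tr+z+\rho$ with $\rho\in\mathcal R$ and $\|z\|$ minimal. An optimal solution $\mu^*$ of (1) satisfies $t(\eta^*-\eta(\theta))=\langle\mu^*-\mu_\theta,\phi_\theta-z\rangle$. Since $\ln\mu_\theta\le\phi_\theta\le0$, this is at most $\ln m+2\|z\|$. $\square$

We also need a counting lemma due to Goemans (see [22]), whose short proof we include.

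**Lemma 4** *For any $w\in\mathbb R^m$, the positive values of $\langle y,w\rangle$ with $y\in\{-1,0,1\}^m$ meet at most $J=4m\log_2(4m)$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$.*

**Proof:** Choose one value from each of $l$ such intervals whose indices have the same parity. In increasing order, each value is more than twice its predecessor, so all $2^l$ subset sums differ. The corresponding sums of vectors lie in $\{-l,\dots,l\}^m$. Hence $2^l\le(2l+1)^m$, which forces $l\le2m\log_2(4m)$. $\square$

### 4.2 Linear Convergence

**Theorem 2** *gNG($\iota$) learning satisfies the following for all $k\ge1$.*

*(a) For any learning rates,*

$$\eta^*-\eta(\theta_k)\le\frac{3G+n^2\kappa^2\sum_{i<k}\alpha_i^2}{\sum_{i<k}\alpha_i}.$$

*(b) If $\alpha_i=\lambda(1+\lambda)^i$ with $0<\lambda\le(900\,Jn^4\kappa^4G^2)^{-1}$, then*

$$\eta^*-\eta(\theta_k)\le3G\,(1+\lambda)^{-k}.$$

In continuous time, $\psi$ would move along a straight line in the direction $r$, modulo $\mathcal R$. This is the central path property used in [10, 11]. The point of (b) is that the discretization errors have a bounded sum although the steps grow without bound.

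**Proof:** Define the error of step $i$ by

$$\zeta_i=\psi(\theta_{i+1})-\psi(\theta_i)-\alpha_iD\psi(\theta_i)[\omega_i].$$

By Lemma 1,

$$\psi(\theta_k)-\psi(\theta_0)-\sum_{i<k}(\alpha_ir+\zeta_i)\in\mathcal R.\tag{11}$$

For each of the $2n$ sums, let $\Pr_i$ and $\mathbb E_i$ refer to drawing $y$ with probability proportional to $c_y\exp\langle y,\theta_i\rangle$. The definition of $\psi$ gives

$$\|\zeta_i\|\le\max\big(\ln\mathbb E_i\exp Y-\mathbb E_iY\big),\qquad Y=\alpha_i\langle y,\omega_i\rangle,\tag{12}$$

where the maximum is over the $2n$ sums. Adding a constant to $Y$ does not change (12).

*Part (a).* We may take $\|\omega_i\|\le\kappa$, so that $|Y|\le\alpha_in\kappa$. Hoeffding's lemma gives $\|\zeta_i\|\le\alpha_i^2n^2\kappa^2/2$. Now apply (10), (11) and Lemma 3(d) with $t=\sum_{i<k}\alpha_i$.

*Part (b).* Let $t_i=(1+\lambda)^i$, so that $\alpha_i=t_{i+1}-t_i$. We prove by induction on $k$ that $\sum_{i<k}\|\zeta_i\|\le1$. The case $k=0$ is trivial. If the claim holds for $k$, then (10) and (11) give

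$$|\psi(\theta_i)-t_ir|_{\mathcal R}\le G\qquad(i\le k).\tag{13}$$

By Lemma 3(d), (13) implies the asserted bound, so only the induction step remains.

(i) Take $w$ from Lemma 3(c). Since $|\psi(t_iw)-t_ir|_{\mathcal R}\le L$, Lemma 3(b) and (13) give $|\theta_i-t_iw|_{\mathcal S}\le2\kappa G$. Within each sum, put

$$\delta(y)=\max_{y'}\langle y',w\rangle-\langle y,w\rangle\ge0.$$

Comparing $y$ with a maximizer gives $\Pr_i(y)\le p_{\min}^{-n}\exp(4n\kappa G-t_i\delta(y))$. Summing over at most $m^n$ terms, we obtain

$$\Pr\nolimits_i(\delta\ge z)\le\exp(A-t_iz),\qquad A=5n\kappa G\ge20.$$

(ii) Let $\sigma_i^2$ be the largest value of $\mathbb E_i\delta^2$ over the $2n$ sums. By Lemma 4, all positive values of $\delta$ lie in dyadic intervals indexed by one set $\mathcal J$ of size at most $J$. Therefore

$$\sigma_i^2\le\sum_{j\in\mathcal J}4^{j+1}\min\{1,\exp(A-2^jt_i)\}.$$

For fixed $j$, put $z_i=2^jt_i$. Then $\alpha_i^24^{j+1}=4\lambda z_i(z_{i+1}-z_i)$ and $z_{i+1}\le2z_i$. Comparison with an integral gives

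$$\sum_{i\le k}\alpha_i^2\sigma_i^2\le4\lambda J\int_0^\infty z\min\{1,\exp(A-z/2)\}\,dz=4\lambda J(2A^2+4A+4)\le9\lambda JA^2\le\frac1{4n^2\kappa^2}.\tag{14}$$

(iii) The derivative of the logarithm of a sum in the direction $w$ is $\max_y\langle y,w\rangle-\mathbb E_i\delta$. Hence $\|D\psi(\theta_i)[w]-\bar\psi(w)\|\le\sigma_i$. Both $\bar\psi(w)$ and $D\psi(\theta_i)[\omega_i]$ equal $r$ modulo $\mathcal R$. By Lemma 3(a), $\omega_i=w+v_i$ up to a state function, with $\|v_i\|\le\kappa\sigma_i$.

In (12) we may thus take $Y=\alpha_i(\langle y,v_i\rangle-\delta(y))$. By (14), $Y\le\alpha_in\kappa\sigma_i\le1/2$. Since $\exp Y\le1+Y+Y^2$ for $Y\le1$,

$$\|\zeta_i\|\le\max\mathbb E_iY^2\le(1+n\kappa)^2\alpha_i^2\sigma_i^2\le4n^2\kappa^2\alpha_i^2\sigma_i^2.$$

Summing over $i\le k$ and using (14) gives $\sum_{i\le k}\|\zeta_i\|\le1$, which completes the induction. $\square$

### 4.3 The Resulting Actor-Critic Algorithm

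The table states (3) with the parameters of Theorems 1 and 2. An upper bound on $\tau$ can be used in place of $\tau$. The algorithm needs no regularization, clipping or line search.

> **Exact Generalized Natural Actor-Critic with a Geometric Schedule**
>
> **Given:** An initial parameter $\theta_0$ and the noise horizon $\tau$.
>
> **Set:** $\iota:=1/(1+16n\tau)$; $\ \kappa:=25n/\iota$; $\ \lambda:=(900Jn^4\kappa^4G^2)^{-1}$.
>
> **For** $k=0,1,2,\dots$ **do**
>
> &emsp;**Critic:** Solve (5) for $b_k$ at $\theta_k$, with $f=r$.
>
> &emsp;**Actor:** $\theta_{k+1}:=\theta_k+\lambda(1+\lambda)^k(r+Pb_k)$.
>
> **End**

**Corollary 1** *If $\tau<\infty$ and $\varepsilon\in(0,1)$, every iterate of the algorithm after*

$$O\big(m\ln m\cdot n^8(1+n\tau)^4G^2\ln(G/\varepsilon)\big)$$

*updates is $\varepsilon$-optimal. Even if $\tau=\infty$, for every $\iota>0$ and every $\theta_0$, gNG($\iota$) learning converges linearly to $\eta^*$ with $\alpha_k=\lambda(1+\lambda)^k$ for all sufficiently small $\lambda>0$.*

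**Proof:** Combine Theorem 2(b) with Theorem 1 and with Proposition 1, respectively. $\square$

In particular, from the uniform policy, a deterministic average-reward task needs $\mathrm{poly}(m)\ln(2/\varepsilon)$ updates. For a deterministic task with discount factor $\gamma\in[1/2,1)$, the discount enters only through $\ln\frac1{1-\gamma}$ in $G$.

We have not tried to optimize the exponents. When the horizon or the mismatch coefficient is small, the NPG bounds of [5, 6, 7] are much better. Corollary 1 remains polynomial when those quantities are exponentially large or infinite, provided that $\tau$ and $G$ are polynomial.

## 5 Plateaus at the Two Endpoints

We now show that neither endpoint has such a guarantee. In both constructions the learning rates may be tuned to the MDP, but they are fixed before the initial policy is chosen.

### 5.1 The Natural Policy Gradient

Consider a deterministic MDP with a hub $0$ and two leaves $1$ and $2$. Every state has an action that stays there, with rewards $R_0=0$, $R_1=1/2$ and $R_2=2/5$. The other actions move between the hub and a leaf, in either direction, with reward $1$. Thus $\eta^*=1$ and $\tau=0$.

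**Theorem 3** *There is an absolute constant $C$ with the following property. For every schedule with $1/2\le\alpha_{k+1}/\alpha_k\le2$ and every integer $K\ge2$, there is a $\theta_0$ with $\|\theta_0\|\le C\ln K$ from which NPG learning on this MDP has $\eta(\theta_k)\le3/5$ for all $k\le K$.*

From the same initial policy, the algorithm of Section 4.3 reaches any fixed accuracy in $\mathrm{poly}(\ln K)$ updates.

**Proof:** We may assume that $K$ exceeds an absolute constant. For $i=1,2$, let $x_i$ be the odds of moving against staying at leaf $i$. Let $y_i$ be the odds of moving to $i$ against staying at the hub. The distribution $\mu_\theta$ is proportional to $1$ on the hub loop, to $y_i$ on each move between $0$ and $i$, and to $y_i/x_i$ on the loop at $i$.

The Poisson equation at leaf $i$ gives $b(i)-b(0)=1-\eta+(R_i-\eta)/x_i$. An update with rate $\alpha$ therefore acts by

$$x_i'=x_i\exp\big(-\alpha(R_i-\eta)(1+1/x_i)\big),\qquad x_i'y_i'=x_iy_i\exp\big(\alpha(2-R_i)\big).\tag{15}$$

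Let $j$ be the first index below $K$ with $\alpha_j\ge1/(4K)$, or $j=K$ if there is none. Then $\sum_{k<j}\alpha_k\le1/4$. Put $\epsilon=K^{-3}$.

*(i) The initial policy.* We prescribe $x_i=\epsilon$ and $y_i=\epsilon^2$ at time $j$ and solve (15) backward. Consider the region where $x_i\ge\epsilon$ and $x_iy_i\le\epsilon^3$ for both $i$. There we have $\eta\le6\epsilon\le1/10$.

Given $(x',y')$ in this region, replace $\eta$ in (15) by a trial value $\bar\eta\in[0,1/10]$. The first equation defines an increasing bijection of $(0,\infty)$. So (15) has a unique solution $(x,y)$, which is continuous in $\bar\eta$ and again lies in the region. By the intermediate value theorem, some $\bar\eta$ equals the true average reward of this solution. It is then a true preimage.

For this preimage, $x_i'\ge x_i-\frac\alpha2(1+x_i)$, and hence $1+x_i\le(1+x_i')\exp\alpha$. After $j$ backward steps we have $\epsilon\le x_i\le1$ and $\epsilon^3/2\le x_iy_i\le\epsilon^3$. This gives a $\theta_0$ with $\|\theta_0\|=O(\ln K)$ and $\eta(\theta_k)\le1/10$ for $k\le j$. If $j=K$, the proof is complete.

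*(ii) Two overshoots.* Otherwise, put $T=\alpha_j/\epsilon\ge K^2/4$. Below, $o(1)$ refers to $K\to\infty$, uniformly in the schedule. At time $j+1$, (15) gives

$$-\ln x_i=(R_i+o(1))T,\qquad\ln y_i=(R_i+o(1))T.$$

The loops at leaves $1$ and $2$ now have weights $\exp((1+o(1))T)$ and $\exp((0.8+o(1))T)$. All other weights are at most $\exp((0.5+o(1))T)$. Hence $R_1-\eta=\exp(-(0.2+o(1))T)>0$, and

$$\frac{R_1-\eta}{x_1}=\exp((0.3+o(1))T),\qquad\frac{R_2-\eta}{x_2}=-\exp((0.4+o(1))T).$$

We have $1/(8K)\le\alpha_{j+1}\le2\epsilon T$. So at time $j+2$, the four numbers $-\ln x_1$, $\ln y_1$, $\ln x_2$ and $-\ln y_2$ all exceed $\exp(T/4)$.

*(iii) The plateau.* While these four numbers are at least $10$, the policy follows $2\to0\to1\to1$ with probability at least $0.999$ at each state. Then $\eta\le3/5$, and state $1$ is reached within expected time $3$ from every state. Thus $|b(s)-b(1)|\le3$, and step $k$ changes each of the four numbers by at most $7\alpha_k$. Their total change up to time $K$ is at most

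$$7\cdot2^K\alpha_j\le7\cdot2^KT<\exp(T/4)-10.$$

They therefore remain at least $10$. $\square$

### 5.2 Large Interpolating Parameters

Fix $\iota\in(0,1]$ and $N\ge2$, and put

$$p_0=\frac{4(2-\iota)}{(7-\iota)(4+\iota)}\in\Big[\frac2{15},\frac27\Big].$$

The states are $o,s_1,\dots,s_N,s_1',\dots,s_N'$, and the actions are as follows.

- At $o$, *good* stays at $o$ with reward $1$, *enter* moves to $s_1$ with reward $0$, and *bad* moves to $s_N$.
- At $s_i$, *exit* moves to $s_i'$. For $i<N$, *continue* moves to $s_{i+1}$ with probability $p_0$ and to $o$ otherwise.
- At $s_i'$, the only action moves to $o$.

All rewards not specified are $1/2$, so $\eta^*=1$. From every other state, each policy reaches $o$ within expected time $2$. Hence $\tau\le8$ and $d_\theta(o)\ge1/3$.

**Theorem 4** *For every nonincreasing schedule, there is a $\theta_0$ with $\|\theta_0\|\le3N$ from which gNG($\iota$) learning on this MDP has $\eta(\theta_k)\le3/4$ for all*

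$$k\le\frac{\iota^2}{25}\Big(1+\frac\iota4\Big)^N-1.$$

**Proof:** *(i) An exponentially large critic.* Put

$$\nu=\frac{\iota(7-\iota)}4,\qquad z_i=\frac{(1+\iota/4)^{i-1}}{2(1+\nu)}.$$

Consider the policy that is uniform away from $o$ and has, at $o$, the relative weights

$$w_{\rm enter}=1,\qquad w_{\rm bad}=\frac{1+\iota}{7+8\nu-\iota}\Big(\frac{p_0}2\Big)^{N-1},\qquad w_{\rm good}=2(z_1-w_{\rm bad}\,\nu z_N).$$

Since $w_{\rm bad}\nu z_N\le z_1/2$, we have $w_{\rm good}\in[1/5,1]$. Also $15^{1-N}/19\le w_{\rm bad}\le1$. The policy thus has a parameter $\theta^\circ$ with $\|\theta^\circ\|\le3N$. We claim that its critic is

$$b(o)=0,\qquad b(s_i)=\nu z_i,\qquad b(s_i')=\iota(1-\iota/4)z_i\quad(i<N),\qquad b(s_N')=\nu z_N/2.$$

To check (5), we compute $\tilde v=\frac12-r+b-Pb$ and $\tilde u=M\tilde v$. We use $\nu p_0(1+\iota/4)=\iota(2-\iota)/4$. The choice of $w_{\rm good}$ makes the policy average of $\tilde v$ vanish at $o$.

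| Action | $\tilde v$ | $\tilde u$ |
|---|---|---|
| good | $-1/2$ | $-1/2$ |
| enter | $z_1$ | $z_1$ |
| bad | $-\nu z_N$ | $-\nu z_N$ |
| exit at $s_i$, $i<N$ | $3\iota z_i/4$ | $(1-\iota/4)z_i$ |
| continue at $s_i$ | $5\iota z_i/4$ | $z_{i+1}$ |
| action at $s_i'$, $i<N$ | $\iota(1-\iota/4)z_i$ | $(1-\iota/4)z_i$ |
| actions at $s_N$ and $s_N'$ | $\nu z_N/2$ | $(7-\iota)z_N/8$ |

Equation (5) says that, at every state other than $o$, the average of $\tilde u$ over the incoming flow equals its policy average. At $s_i$ with $i<N$, both averages are $z_i$. At every $s_i'$ the table shows that they agree. At $s_N$, the action *bad* supplies the fraction $(1+\iota)/(8(1+\nu))$ of the incoming flow, so the incoming average is $z_N-(1+\iota)z_N/8$, as required. This proves the claim.

Consequently, at $\theta^\circ$,

$$X:=\omega_{\rm bad}-\omega_{\rm good}=\nu z_N-\tfrac12\ge\tfrac6{25}\,\iota\,(1+\iota/4)^N-\tfrac12.$$

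It suffices to obtain a plateau for all $k\le\iota X/6$, and we may assume $X>0$.

*(ii) Slow recovery.* Define the margin $\Gamma=\max(\theta_{\rm bad},\theta_{\rm enter})-\theta_{\rm good}$. If $\Gamma\ge0$, then *good* has probability at most $1/2$, so $\eta\le3/4$.

At any $\theta$, let $v=D\phi_\theta[\omega]$ and $u=Mv$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu_\theta)$. By (4) and $\mu_\theta u\in\mathcal R^\perp$,

$$\|v\|_\mu^2\le\mathbb E[uv]=\mathbb E[u(r-\tfrac12)]\le\tfrac12\|u\|_\mu\le\frac{\|v\|_\mu}{2\iota}.$$

If $\Gamma\ge0$, the more probable of *bad* and *enter* has stationary probability at least $1/9$. Its entry of $v$ is therefore at least $-3/(2\iota)$. Also $v_{\rm good}=1-\eta\le1$ by (4). Since $v$ and $\omega$ differ by a state function,

$$\Gamma_k\ge0\quad\Longrightarrow\quad\Gamma_{k+1}\ge\Gamma_k-3\alpha_0/\iota.\tag{16}$$

*(iii) The plateau.* If $\alpha_0X\ge6N$, start at $\theta^\circ$. Then $\Gamma_0\ge0$ and $\Gamma_1\ge\alpha_0X-3N\ge\alpha_0X/2$. Otherwise, start with $\theta_{\rm bad}=3N$ and all other entries zero, so that $\Gamma_0>\alpha_0X/2$. In both cases, (16) keeps $\Gamma_k\ge0$ for all $k\le\iota X/6$. $\square$

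### 5.3 The Efficient Range of $\iota$

We finally compare all values of $\iota$ under constant learning rates, as used in [1]. Consider the MDPs with at most $n$ states, at most three actions per state, $\tau\le8$ and $p_{\min}\ge1/8$. Let $K(n,\iota)$ be the least $K$ such that each of them admits a constant learning rate with which gNG($\iota$) learning reaches a $1/5$-optimal policy within $K$ updates from every $\|\theta_0\|\le2n$.

**Corollary 2** *As $n\to\infty$, the following bounds hold.*

| Interpolating parameter | $K(n,\iota)$ |
|---|---|
| $\iota=0$ (NPG) | at least $\exp(\Omega(n))$ |
| $0<\iota\le1/(129n)$ | $O(n^6/\iota^2)$ |
| $\iota n/\ln n\to\infty$ | superpolynomial in $n$ |
| any fixed $\iota>0$, including $\iota=1$ (NSG) | at least $\exp(\Omega(n))$ |

**Proof:** The first row follows from Theorem 3. The second follows from Theorem 1 and Theorem 2(a), with $\kappa=25n/\iota$, $\alpha=1/(10n^2\kappa^2)$ and $G=O(n^2)$. The last two follow from Theorem 4 with $N=\lfloor(n-1)/2\rfloor$. $\square$

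## 6 Summary

We have shown that the interpolation proposed in [1] has a worst-case guarantee that neither of its endpoints has. A weight of order $1/(1+n\tau)$ on the state FIM bounds the critic at every policy, however slowly that policy mixes. This bound yields linear convergence in a polynomial number of updates. With no weight on the state FIM, the update can overshoot into an exponentially long plateau. With a fixed positive weight, the critic can grow exponentially along rarely visited states, with the same effect.

The results are limited to exact gradients and tabular policies. The lower bounds do not cover line searches or other rules that adapt the learning rate to the current policy, and Theorem 4 does not cover increasing schedules. It remains open whether the noise horizon also governs the gNG with sampled critics or with function approximation.

## References

[1] T. Morimura, E. Uchibe, J. Yoshimoto, and K. Doya. A generalized natural actor-critic algorithm. In *Advances in Neural Information Processing Systems*, volume 22, 2009.

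[2] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10(2):251–276, 1998.

[3] S. Kakade. A natural policy gradient. In *Advances in Neural Information Processing Systems*, volume 14, 2002.

[4] T. Morimura, E. Uchibe, J. Yoshimoto, and K. Doya. A new natural policy gradient by stationary distribution metric. In *ECML PKDD*, 2008.

[5] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

[6] L. Xiao. On the convergence rates of policy gradient methods. *Journal of Machine Learning Research*, 23, 2022.

[7] E. Arda and A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.

[8] J. Lee and E. K. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.

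[9] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

[10] J. Müller and G. Montúfar. Geometry and convergence of natural policy gradient methods. arXiv:2211.02105, 2022.

[11] J. Müller, S. Çaycı, and G. Montúfar. Fisher-Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448, 2024.

[12] H. Li, H. Yu, L. Ying, and I. Dhillon. Accelerating primal-dual methods for regularized Markov decision processes. arXiv:2202.10506, 2022.

[13] D. Straszak and N. K. Vishnoi. On a natural dynamics for linear programming. In *Innovations in Theoretical Computer Science*, 2016.

[14] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[15] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

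[16] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139:165–170, 1990.

[17] O.-A. Maillard, T. A. Mann, and S. Mannor. "How hard is my MDP?" The distribution-norm to the rescue. In *Advances in Neural Information Processing Systems*, volume 27, 2014.

[18] A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. In *International Conference on Machine Learning*, 2019.

[19] T. Morimura, E. Uchibe, J. Yoshimoto, J. Peters, and K. Doya. Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning. *Neural Computation*, 22(2):342–376, 2010.

[20] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8(2):189–192, 1989.

[21] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*, Section 5.3. Academic Press, 1970.

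[22] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer, 1998.
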